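# The Exact Limit of Gaussian Random Feature Pruning for Multi-Class Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random feature classifiers are commonly pruned by using the labels to select a small part of a large pool. This paper determines how much such selection can gain when the features are Gaussian. We prove that every predictor built on a fraction $p$ of $K$ features, however they were selected, can be reproduced by $(m(p)+o(1))K$ unselected features. The new weights are asymptotically no larger, and the error is negligible relative to the sampling noise. Here $m(p)$ is the share of the variance of a standard normal variable carried by its two tails of total probability $p$. The result is uniform over kernels and numbers of classes, and it needs no convexity. The Fisher test attains it on a two-class problem. Thus 92 percent pruning can at best match a random 38.2 percent of the pool. The same proof gives the exact limit for quantized weights, which is $2/\pi$ for binary weights. When the weights are spread over many classes, $m(p)$ can be replaced by $p$.

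## 1. Introduction

Weighted sums of random kitchen sinks (W-RKS) [1] draw many features at random and train only a linear head. Practical versions such as MINIROCKET [3] use about ten thousand features, and supervised selection can discard most of them with little loss of accuracy [2, 4, 5].

Omidi, Seyfe and Valaee [2] ask how far such pruning can go in multi-class problems, especially when there are many classes. Their SEED-MAX method, followed by a Fisher test, removes about 92 percent of the features. Their analysis concerns where to cut one given ranking. It leaves open what the best of all subsets could achieve.

Earlier theory gives partial answers. Malach et al. [6] show that pruning random neurons is no more powerful than random features up to polynomial factors. Chang et al. [7] compute the asymptotic risk of particular pruning rules for least squares. For one output and a convex risk, Gordon's inequality [8] and its convex converse [9] can be used to compare a constrained model with a smaller unconstrained one. This is the closest earlier method, and the factor $2/\pi$ arises from it for binary perceptrons [10]. A version of the convex theorem for matrix variables appeared recently [11]. On the empirical side, Panferov et al. [12] observe that the capacity of a sparse or quantized format is predicted by its distortion on Gaussian data.

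Without convexity, the unpruned model need not attain Gordon's bound, so that method no longer compares the two models. Both optima then resemble ground states of nonconvex spin glasses, where the usual interpolation bounds fail [13]. We compare the optima without computing either one. Following the cavity scheme of [14], we exchange the pool for unselected features one block at a time. Panchenko's ultrametricity and synchronization theorems [16, 18] reduce each exchange to an inequality about Brownian martingales, which we prove directly.

Our contributions are the following.

- We bound the value of every pruning rule by an explicit curve, uniformly in the kernel and the number of classes (Theorem 1). The bound applies to every Lipschitz risk, convex or not (Corollary 1), and also covers quantization.
- We show that the curve is exact: the Fisher test attains it at every pruning rate (Proposition 1).
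- We show that selection gains nothing asymptotically once the weights are spread over many more than $\log(e/p)$ class directions (Theorem 2).

Section 2 describes the model and Section 3 states the main theorem. Section 4 treats the Fisher test, Section 5 treats many classes, and Section 6 concludes. Appendix A proves Theorem 1.

### 1.1. Notations

For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\|\cdot\|_{\rm op}$ is the operator norm. For vector-valued functions, $\|\cdot\|$ is the $L^2(P)$ norm. The letter $\xi$ denotes a standard normal variable. Logarithms are natural.

## 2. Weighted Sums of Gaussian Random Features

Let $P$ be any distribution of inputs. The pool $\boldsymbol\phi=(\phi_1,\dots,\phi_K)^T$ consists of independent features

$$\phi_k=\sum_{i\ge1}\sqrt{\lambda_i}\,\Gamma_{ik}\,e_i .$$

The $\Gamma_{ik}$ are independent standard normal variables, the $e_i$ are orthonormal in $L^2(P)$, and $\lambda_1\ge\lambda_2\ge\dots\ge0$ is summable. Finite spectra are padded with zeros. This model includes Gaussian projections of any fixed representation, and Gaussian process features for any kernel of finite trace.

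A head $W\in\mathbb R^{J\times K}$ gives the $J$ class scores $W\boldsymbol\phi$. Put

$$\tau_\ell=\sum_{i>\ell}\lambda_i .$$

For a fixed head, the part of $W\boldsymbol\phi$ beyond the first $\ell$ eigenfunctions has mean square $\tau_\ell\|W\|^2$. We measure errors against this *sampling noise*. Under the usual scaling $\|W\|\asymp K^{-1/2}$, it is at most of the Monte Carlo order $K^{-1/2}$ of [1].

**Definition 1 (Compressed head).** A head is *$(p,q)$-compressed* if all but at most $pK$ of its columns belong to some set of $q$ vectors.

Pruning to $pK$ features gives a $(p,1)$-compressed head. Quantizing the columns to $q$ learned values gives a $(0,q)$-compressed head.

**Definition 2 (Effective width).** For $p\in[0,1]$ and an integer $q\ge1$, set

$$d_q(t)=\inf_{\mu_1,\dots,\mu_q}\mathbb E\min\Big\{t,\min_c(\xi-\mu_c)^2\Big\},\qquad \rho(p,q)=\inf_{t\ge0}\big[1+tp-d_q(t)\big].$$

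Since $|\xi-\mu|$ stochastically dominates $|\xi|$, we have $d_1(t)=\mathbb E\min\{t,\xi^2\}$. Hence

$$\rho(p,1)=m(p):=\mathbb E\big[\xi^2;\,|\xi|>a_p\big],\qquad\text{where }\mathbb P(|\xi|>a_p)=p. \tag{1}$$

Letting $t\to\infty$ gives $\rho(0,q)=1-D_q$, where $D_q$ is the distortion of the optimal $q$-level quantizer of $\xi$ [22]. Also $\rho(p,q)\ge p$, because $d_q(t)\le\min\{1,t\}$.

**Definition 3 (Unselected features).** A family of *unselected features* consists of mutually independent features with the law of $\phi_1$. It may be coupled with the pool on an extension of the probability space.

## 3. Theoretical Analysis of Pruning

**Theorem 1.** *Fix $p,q$ and $\varepsilon,\delta\in(0,1)$. There is $K_0=K_0(p,q,\varepsilon,\delta)$ such that the following holds for every $K\ge K_0$, every $J$ and every spectrum $(\lambda_i)$.*

*Let $W$ be any random $(p,q)$-compressed head, depending on the pool in an arbitrary way. Then there are*

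$$K'=\lceil(\rho(p,q)+\varepsilon)K\rceil$$

*unselected features $\boldsymbol\phi'$ and a head $W'$ such that, with probability at least $1-\delta$,*

$$\|W'\|\le(1+\delta)\|W\|,\qquad \|W\boldsymbol\phi-W'\boldsymbol\phi'\|\le\delta\sqrt{\tau_\ell}\,\|W\|,\qquad \ell=\lfloor\varepsilon K/10\rfloor. \tag{2}$$

*Proof.* See Appendix A. ∎

The head may come from SEED-MAX, backward elimination or exhaustive search. Applying the theorem conditionally on the training set makes $\boldsymbol\phi'$ independent of the labels.

**Corollary 1.** *In the setting of Theorem 1, let $\mathcal R:L^2(P)^J\to\mathbb R$ be $c$-Lipschitz, let $w>0$, and let $R_0\in\mathbb R$. Suppose that, with probability $\pi$, some $(p,q)$-compressed head of norm at most $w$ has risk at most $R_0$. Then, with probability at least $\pi-\delta$, a sample of $K'$ features admits a head of norm at most $(1+\delta)w$ and risk at most $R_0+c\delta w\sqrt{\tau_\ell}$.*

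*Proof.* Apply Theorem 1 to a measurable minimizer of the risk over the compact set of admissible heads. ∎

The corollary covers nonconvex losses such as the ramp loss. It also covers the best risk of a Lipschitz network trained on top of the pruned layer, with $J$ the width of the next layer.

Theorem 1 controls the classification error as well. Overturning a margin larger than $\gamma$ requires moving the scores by more than $\gamma/\sqrt2$. On the event (2), the error of $W'\boldsymbol\phi'$ is therefore at most the probability that $W\boldsymbol\phi$ has margin at most $\gamma$, plus $2\delta^2\tau_\ell\|W\|^2/\gamma^2$.

Table 1 evaluates (1). For quantization to 2, 3 and 4 values, the effective widths are $2/\pi\approx0.64$, $0.81$ and $0.88$.

**Table 1.** The limit of supervised pruning.

| Rate of pruning | Retained fraction $p$ | Unselected fraction $m(p)$ | Largest gain $m(p)/p$ |
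|---|---|---|---|
| 50% | 0.50 | 0.929 | 1.9 |
| 75% | 0.25 | 0.724 | 2.9 |
| 92% | 0.08 | 0.382 | 4.8 |
| 99% | 0.01 | 0.084 | 8.4 |

## 4. Attaining the Limit via Fisher Test

Fix $J\ge2$. Let $\mu_1,\dots,\mu_J\in\mathbb R^{J-1}$ form a centered regular simplex with $J^{-1}\sum_j\mu_j\mu_j^T=I$. For a uniform label $y$, let

$$x=(\mu_y/\sqrt K,\ \nu/K),\qquad \nu\sim\mathcal N(0,I_{K^2}).$$

Use the features $\phi_k(x)=\langle(z_k,g_k),x\rangle$, with $(z_k,g_k)$ standard Gaussian. Here $\tau_\ell\to1$ for the index $\ell$ in (2).

The population Fisher test retains the $\lfloor pK\rfloor$ features with the largest ratio of between-class to within-class variance. Let $m_{J-1}(p)$ be the share of the mean of a $\chi^2_{J-1}$ variable carried by its upper tail of probability $p$. Thus $m_1=m$.

**Proposition 1.** *Let $0<p<1$ and $K\to\infty$. The features retained by the Fisher test have the same limiting Bayes accuracy as $m_{J-1}(p)K$ unselected features. In Theorem 1, neither $\rho(p,1)$ nor $\rho(0,q)$ can be replaced by a smaller nonnegative number.*

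*Proof.* Let $Z$ have rows $z_k^T$. Given the pool and $y=j$, the feature vector is Gaussian with mean $Z\mu_j/\sqrt K$ and covariance $\Omega=(\langle g_k,g_l\rangle/K^2)_{k,l}$. We have $\|\Omega-I\|_{\rm op}\to0$ in probability.

Suppose a subset $S$ satisfies $K^{-1}\sum_{k\in S}z_kz_k^T\to\rho I$. Its Bayes accuracy then converges to that of the classes $\mathcal N(\sqrt\rho\,\mu_j,I)$, which is strictly increasing in $\rho$. The first $\lfloor\rho K\rfloor$ features satisfy this condition. The Fisher ratio of feature $k$ is $\|z_k\|^2/(K\Omega_{kk})$. By the law of large numbers and rotation invariance, the Fisher subset satisfies the condition with $\rho=m_{J-1}(p)$.

Now take $J=2$, so that $\mu_y=\pm1$. On the Fisher subset, use the unit weight vector proportional to $(z_k)$. Given $y$, its score converges in law to $\mathcal N(\mu_y\sqrt{m(p)},1)$. Any score close to it in $L^2(P)$ has nearly the same accuracy. This accuracy is unattainable with $\rho'K$ unselected features if $\rho'<m(p)$.

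For quantization, apply the optimal $q$-level quantizer to each $z_k$ and normalize. The score converges to $\mathcal N(\mu_y\sqrt{1-D_q},1)$, and the same argument applies. ∎

Adding zero rows to these heads shows that Theorem 1 is sharp for every number of outputs.

## 5. Pruning with Many Classes

The Cauchy–Schwarz inequality gives $m_{J-1}(p)\le p+\sqrt{2p(1-p)/(J-1)}$. The advantage of the Fisher test in Section 4 therefore disappears as $J$ grows. We show that this happens for every selection rule when the weights are spread over many class directions. We first record how to correct a residual with a few more features.

**Lemma 1.** *Let $f=\sum_i\sqrt{\lambda_i}E_ie_i$ with $E_i\in\mathbb R^J$, let $\ell\ge1$, and put*

$$N^2=\frac1\ell\sum_{i\le2\ell}\|E_i\|^2+\frac1{\tau_\ell}\sum_{i>2\ell}\lambda_i\|E_i\|^2,$$

*where $0/0=0$. On $4\ell$ new independent features $\boldsymbol\phi''$ there is a head with $\mathbb E\|W''\|^2\le N^2$ and $\mathbb E\|f-W''\boldsymbol\phi''\|^2\le\tau_\ell N^2$.*

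*Proof.* Take the head of minimum norm that matches the first $2\ell$ coefficients exactly. A $2\ell\times4\ell$ standard Gaussian matrix $A$ satisfies $\mathbb E(AA^T)^{-1}=I/(2\ell-1)$. Hence $\mathbb E\|W''\|^2$ is at most the first term of $N^2$. The remaining coefficients of the new features are centered and independent of $W''$. They add at most $\tau_\ell\,\mathbb E\|W''\|^2$ to the squared error $\sum_{i>2\ell}\lambda_i\|E_i\|^2$. ∎

**Theorem 2.** *Let $W$ be a random head with at most $k$ nonzero columns and $\|W\|_{\rm op}\le b$. For every $\ell\ge1$ there are $k+4\ell$ unselected features and a head $W'$ such that*

$$\mathbb E\big(\|W'\|^2-\|W\|^2\big)\le\alpha,\qquad \mathbb E\|W\boldsymbol\phi-W'\boldsymbol\phi'\|^2\le\alpha\tau_\ell,\qquad \alpha=\frac{2b^2}{\ell}\log\binom Kk .$$

*Proof.* Let $S$ be a set of size $k$ containing the nonzero columns. The submatrix $\Gamma_S$ has density at most $\binom Kk$ with respect to the standard Gaussian law.

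Talagrand's inequality [23] states that a law with relative entropy $h$ with respect to the standard Gaussian law can be coupled with it at mean squared distance at most $2h$. We thus obtain a standard Gaussian $\Gamma'$ with $\mathbb E\|\Gamma_S-\Gamma'\|^2\le2\log\binom Kk$.

Keep the same weights on $\Gamma'$. The residual has coefficient matrix $E=(\Gamma_S-\Gamma')W_S^T$. Since $\lambda_i\le\tau_\ell/\ell$ for $i>2\ell$, we have $\mathbb EN^2\le\mathbb E\|E\|^2/\ell\le\alpha$. Apply Lemma 1 conditionally on $E$. ∎

Suppose the head has norm $w$ and $r$ equal nonzero singular values, so that $b^2=w^2/r$. Taking $\ell=\lceil\varepsilon k\rceil$ gives $\alpha\le2w^2\log(eK/k)/(\varepsilon r)$. This is negligible once $r\gg\log(eK/k)$.

## 6. Conclusion

For Gaussian features, a selected fraction $p$ of a pool is worth at most an unselected fraction $m(p)$, and the Fisher test attains this value. With weights spread over many classes, it is worth only $p$.

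Two limitations remain. First, $K_0$ comes from a compactness argument and is not explicit. Second, some assumption on the feature law is necessary: if each feature vanishes with probability $1-p$, pruning to about $pK$ features loses nothing. MINIROCKET features are not Gaussian, so for them $m(p)K$ random features are a baseline to test against rather than a guarantee.

## Appendix A. Proof of Theorem 1

We first compare a single compressed block with a smaller unconstrained block (Lemmas 2 and 3). We then exchange all blocks (Proposition 2), treat a fixed number of classes (Proposition 3), and remove the dependence on $J$ (Proposition 4).

Write $\rho=\rho(p,q)$. We may assume $\rho+\varepsilon<1$, since otherwise the pool itself suffices. Fix $t\ge0$ with

$$1+tp-d_q(t)\le\rho+\varepsilon/4 .$$

Until the final step, assume that $\Sigma=\operatorname{diag}(\lambda_i)$ satisfies

$$\operatorname{tr}\Sigma\le1,\qquad\|\Sigma\|_{\rm op}\le1/K. \tag{3}$$

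Put $G=\Sigma^{1/2}\Gamma$ and $B=W^T$. The predictor is identified with $GB\in\mathcal H:=(\ell^2)^J$. For any such $G$ with at most $K$ columns, Chevet's inequality and the Gaussian Poincaré inequality give

$$\mathbb E\|G\|_{\rm op}\le2,\qquad\mathbb E\|G\|_{\rm op}^2\le5. \tag{4}$$

The number $J$ is fixed until Proposition 4.

### A.1. Overlap arrays

An *overlap array* is a random positive semidefinite array $(R_{ll'})_{l,l'\ge1}$ of $J\times J$ blocks with $\operatorname{tr}R_{ll}\le1$, whose law is invariant under permutations of the indices. A random probability measure $\mathcal G$ on the unit ball of $\mathcal H$ generates one: draw independent samples $U^l$ from $\mathcal G$ and set $R_{ll'}=(U^l)^TU^{l'}$. We write $\langle\cdot\rangle_{\mathcal G}$ for averages over these samples.

Fix $\beta\ge1$. For a finite set $T\subset\mathbb R^{M_0\times J}$, put

$$F_T(Z)=\frac1{|T|}\sum_{Y\in T}e^{\beta\langle Y,Z\rangle}.$$

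Given an array, let $Z^1,Z^2,\dots$ be centered jointly Gaussian matrices with

$$\operatorname{Cov}(Z^l_{ia},Z^{l'}_{i'b})=\mathbf 1_{i=i'}(R_{ll'})_{ab}.$$

By exchangeability, $A_n=n^{-1}\sum_{l\le n}F_T(Z^l)$ has a limit $A$. Define $\Psi_T=\mathbb E\log A$. For an array generated by $\mathcal G$,

$$\Psi_T(\mathcal G)=\mathbb E\log\langle F_T(\Xi U)\rangle_{\mathcal G},$$

where $\Xi$ is an independent standard Gaussian matrix with $M_0$ rows.

The functional $\Psi_T$ is bounded, and it is continuous under convergence of arrays in distribution. Indeed, $\mathbb E(A_n-A)^2\le\mathbb EF_T^2/n$, and Jensen's inequality bounds $\mathbb EA_n^{-2}$ and $\mathbb EA^{-2}$ by $\mathbb EF_T^{-2}$. The inequality

$$|\log a-\log b|\le|a-b|(a^{-1}+b^{-1}) \tag{5}$$

then shows that $\mathbb E\log A_n\to\Psi_T$ uniformly over arrays. Each $\mathbb E\log A_n$ is the expectation of a bounded continuous function of finitely many blocks.

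A *cascade array* is specified by numbers $0<\zeta_1<\dots<\zeta_r<1$ and positive semidefinite matrices $\Delta_0,\dots,\Delta_{r+1}$ of total trace at most one. Draw independent leaves from the Ruelle probability cascade with parameters $(\zeta_j)$ [17, Chapter 2]. If samples $l\ne l'$ have their last common ancestor at depth $j$, set $R_{ll'}=\Delta_0+\dots+\Delta_j$. On the diagonal, set $R_{ll}=\Delta_0+\dots+\Delta_{r+1}$.

Let $\mathcal C$ be the countable family of functions

$$C(R)=\prod_{i=1}^{h}v_i^TR^{\circ a_i}v_i,\qquad h,a_i\ge1,\quad v_i\in\mathbb Q^J,$$

where $R^{\circ a}$ is the entrywise power. Each $C(U^TU')$ is a covariance kernel. We use two known results.

**Fact 1** (Panchenko [16–18]). *Suppose an overlap array has a nonrandom diagonal and satisfies the Ghirlanda–Guerra identities*

$$\mathbb E\,\psi\,C(R_{1,n+1})=\frac1n\,\mathbb E\psi\;\mathbb EC(R_{12})+\frac1n\sum_{l=2}^n\mathbb E\,\psi\,C(R_{1l}) \tag{6}$$

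*for all $n$, all $C\in\mathcal C$ and all continuous functions $\psi$ of $(R_{ll'})_{l,l'\le n}$. Then it is a limit in distribution of cascade arrays.*

More precisely, the synchronization theorem [18] expresses $R_{ll'}$ as a continuous, nondecreasing, positive semidefinite function of $\operatorname{tr}R_{ll'}$. The array of traces is a limit of scalar cascades [16], [17, Chapter 2]. The last increment is positive semidefinite because $v^TR_{12}v\le v^TR_{11}v$ by Cauchy–Schwarz.

**Fact 2** ([17, Chapter 2], with [19, 20]). *For a cascade array, put $\zeta_0=0$ and $\zeta_{r+1}=1$. For $u\in[j,j+1)$, set $\zeta(u)=\zeta_j$ and $\sigma(u)=\Delta_j^{1/2}$. Let $\omega$ be a standard $M_0\times J$ Brownian motion on $[0,r+2]$, with filtration $(\mathcal F_u)$. If $F_T$ is replaced by $e^\Phi$ with $\Phi$ Lipschitz, the resulting functional equals*

$$\sup_{\kappa}\ \mathbb E\Big[\Phi\Big(\int(d\omega+\zeta\kappa\,du)\,\sigma\Big)-\frac12\int\zeta\|\kappa\|^2du\Big],$$

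*where the supremum is over bounded progressively measurable controls.*

Take $\Phi(Z)=\beta\max_{Y\in T}\langle Y,Z\rangle$ and write the maximum as a supremum over $T$-valued random variables $Y$. Put $Y_u=\mathbb E[Y\mid\mathcal F_u]$. For fixed $Y$, the best control is $\kappa=\beta Y_u\sigma$. The value in Fact 2 is therefore $\mathcal P(T)=\sup_Y\mathcal J(Y)$, where

$$\mathcal J(Y)=\beta\,\mathbb E\Big\langle Y,\int d\omega\,\sigma\Big\rangle+\frac{\beta^2}2\int\zeta\,\operatorname{tr}\big(\sigma^2\,\mathbb EY_u^TY_u\big)\,du. \tag{7}$$

Related martingale formulas appear in [21]. Comparing an average with its largest term gives

$$\mathcal P(T)-\log|T|\le\Psi_T\le\mathcal P(T). \tag{8}$$

### A.2. Comparison of one block

For an integer $M$, put $M'=\lceil(\rho+\varepsilon/2)M\rceil\le M$. Call a matrix $Y^\circ\in\mathbb R^{M_0\times J}$ *admissible* if $M_0\le2M$, $\|Y^\circ\|^2\le2M$, and all but $k_0$ of its rows belong to a set of $q$ vectors, where

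$$M_0(1-d_q(t))+tk_0\le M'. \tag{9}$$

Let $T$ be the set of row permutations of $Y^\circ$, and let $Q=(Y^\circ)^TY^\circ$. Let $T'$ be a $\beta^{-2}\sqrt M$-net contained in

$$\{Y\in\mathbb R^{M'\times J}:Y^TY=Q\}.$$

By the volume bound, we may take $|T'|\le(4\beta^2)^{MJ}$. Every element of $T$ and of $T'$ has Gram matrix $Q$. Put

$$e_M=5M+MJ\log(4\beta^2).$$

**Lemma 2.** *There is $M_*=M_*(J,\varepsilon,\beta)$ such that, for $M\ge M_*$, every admissible $Y^\circ$ and every cascade array satisfy $\Psi_T\le\Psi_{T'}+e_M$.*

*Proof.* Fix a $T$-valued random variable $Y$. Define a deterministic $J\times J$ matrix function $S(u)$ by

$$\mathbb E\Big\langle Yv,\int d\omega\,\theta\Big\rangle=\int\theta(u)^TS(u)v\,du$$

for all $v\in\mathbb R^J$ and all deterministic square-integrable $\mathbb R^J$-valued $\theta$. The first term of (7) is then $\beta\int\operatorname{tr}(\sigma S)$. We claim that, for every $u$,

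$$\int_u^{r+2}S^TS\ \preceq\ M'\big(Q-\mathbb EY_u^TY_u\big). \tag{10}$$

Fix $v$ and put $\theta=\mathbf 1_{[u,r+2]}Sv$. We may assume $\theta\ne0$. Set

$$y=(Y-Y_u)v,\qquad z=\|\theta\|_{L^2}^{-1}\int d\omega\,\theta .$$

The vector $z$ is standard Gaussian and independent of $\mathcal F_u$. Consequently $\mathbb E\langle y,z\rangle=\|\theta\|_{L^2}$.

Give row $i$ of $Y$ the label $c_i\in\{1,\dots,q\}$ if it equals the corresponding one of the $q$ vectors, and the label $*$ otherwise. Define

$$\mu_{ic}=\frac{\mathbb E[z_i\mathbf 1_{c_i=c}\mid\mathcal F_u]}{\mathbb P(c_i=c\mid\mathcal F_u)},\qquad \tilde z_i=\begin{cases}z_i,&c_i=*,\\ \mu_{ic_i},&c_i\ne*.\end{cases}$$

On the event $c_i=c\ne*$, both $y_i$ and $\tilde z_i$ agree with $\mathcal F_u$-measurable variables. Thus $z_i-\tilde z_i$ is orthogonal to both. It follows that

$$\mathbb E\langle y,z\rangle=\mathbb E\langle y,\tilde z\rangle,\qquad \mathbb E\tilde z_i^2=1-\mathbb E(z_i-\tilde z_i)^2 .$$

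Moreover,

$$(z_i-\tilde z_i)^2+t\,\mathbf 1_{c_i=*}\ \ge\ \min\Big\{t,\min_c(z_i-\mu_{ic})^2\Big\}.$$

Given $\mathcal F_u$, the right side has mean at least $d_q(t)$. Summing over $i$ and using (9) gives $\mathbb E\|\tilde z\|^2\le M'$. By Cauchy–Schwarz,

$$\|\theta\|_{L^2}^2\le M'\,\mathbb E\|y\|^2=M'\,v^T\big(Q-\mathbb EY_u^TY_u\big)v,$$

which proves (10).

We now construct an unconstrained block. Take $M$ large enough that $M'\ge J$. By (10) at $u=0$, there is a deterministic $Y'_0\in\mathbb R^{M'\times J}$ with Gram matrix $Q-\frac1{M'}\int S^TS$. With an $M'\times J$ Brownian motion $\omega'$, put

$$Y'=Y'_0+\frac1{M'}\int d\omega'\,S .$$

The first term of (7) is the same for $Y'$ as for $Y$. By (10),

$$\mathbb E(Y'_u)^TY'_u=Q-\frac1{M'}\int_u^{r+2}S^TS\ \succeq\ \mathbb EY_u^TY_u .$$

Hence $\mathcal J(Y')\ge\mathcal J(Y)$.

It remains to round $Y'$ to $T'$. Its rows are independent Gaussian vectors whose covariances have trace at most $\operatorname{tr}Q/M'\le4/\varepsilon$, and $\mathbb E(Y')^TY'=Q$. Therefore $\mathbb E\|(Y')^TY'-Q\|^2=O_\varepsilon(M)$.

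The Powers–Størmer inequality bounds $\|P_1^{1/2}-P_2^{1/2}\|^2$ by the trace norm of $P_1-P_2$ for positive semidefinite $P_1,P_2$. Combined with the polar decomposition, it shows that $Y'$ has mean squared distance $O_{J,\varepsilon}(\sqrt M)$ from the matrices with Gram matrix $Q$. For large $M$, the nearest point $Y''\in T'$ thus satisfies $\mathbb E\|Y''-Y'\|^2\le4M/\beta^4$.

We have $\int\|\sigma\|^2\le1$ and $\mathbb E\|Y'\|^2=\|Y''\|^2\le2M$. So the two terms of (7) change by at most $2M/\beta$ and $2\sqrt2M$, respectively. This gives $\mathcal P(T)\le\mathcal P(T')+5M$, and (8) completes the proof. ∎

A standard perturbation [15], [17, Chapter 3] extends Lemma 2 to arbitrary measures. Rescale each $C\in\mathcal C$ so that it is bounded by one and 1-Lipschitz on $\{\|R\|\le1\}$. For $s\ge1$, let $(h_j)_{j\ge1}$ list the following functions on the unit ball of $\mathcal H$:

- the $J^2$ deterministic functions $s\,(U^TU)_{ab}$;
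- independent centered Gaussian processes with covariances $C(U^TU')$, one for each $C\in\mathcal C$.

With independent $x_j$ uniform on $[1,2]$, define

$$H_s(U)=s\sum_j2^{-j}x_jh_j(U).$$

**Lemma 3.** *For $T,T'$ as in Lemma 2, there is $s$ with the following property. For every finitely supported probability measure $\mu$ on the unit ball of $\mathcal H$, the random measure $\mathcal G\propto e^{H_s}\mu$ satisfies*

$$\mathbb E_x\Psi_T(\mathcal G)\le\mathbb E_x\Psi_{T'}(\mathcal G)+e_M+1 .$$

*Proof.* In this proof, $\mathbb E$ is taken with $x$ fixed. The function $\varphi=\log\int e^{H_s}d\mu$ is convex in each $x_j$. For $x\in[0,3]^{\mathbb N}$, the Poincaré inequality gives $\operatorname{Var}\varphi=O(s^2)$, and Gaussian integration by parts gives $|\partial_j\mathbb E\varphi|=O(s^2)$. Both bounds are uniform in $\mu$.

Integrating $\partial_j^2\mathbb E\varphi$ over $x_j\in[1,2]$ yields

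$$\mathbb E_x\mathbb E\big\langle(h_j-\langle h_j\rangle_{\mathcal G})^2\big\rangle_{\mathcal G}=O_j(1).$$

By convexity, we may bound $\partial_j\varphi$ and $\partial_j\mathbb E\varphi$ by difference quotients of step $a\le1$. This gives

$$\mathbb E_x\mathbb E|\partial_j\varphi-\partial_j\mathbb E\varphi|=O(s^2a+s/a).$$

Take $a=s^{-1/2}$ and use $\partial_j\varphi=s2^{-j}\langle h_j\rangle_{\mathcal G}$. We obtain

$$s^{-1}\,\mathbb E_x\mathbb E\big\langle|h_j-\mathbb E\langle h_j\rangle_{\mathcal G}|\big\rangle_{\mathcal G}=O_j(s^{-1/2}). \tag{11}$$

Suppose the lemma fails along a sequence $s\to\infty$, with measures $\mu_s$. Since the functionals are bounded, the values of $x$ with $\Psi_T-\Psi_{T'}\ge e_M+\frac12$ have probability bounded away from zero. By (11) and a diagonal argument, we can choose such values $x^{(s)}$ for which

$$\mathbb E\big\langle|h_j-\mathbb E\langle h_j\rangle_{\mathcal G}|\big\rangle_{\mathcal G}=o(s)\qquad\text{for every }j. \tag{12}$$

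Pass to a subsequence along which the arrays converge in distribution. By (12) for the deterministic $h_j$, the limit has a nonrandom diagonal. For a Gaussian $h_j$ with kernel $C$, integration by parts gives

$$\mathbb E\langle\psi\,h_j(U^1)\rangle_{\mathcal G}=s2^{-j}x_j\,\mathbb E\Big\langle\psi\Big(\sum_{l\le n}C(R_{1l})-nC(R_{1,n+1})\Big)\Big\rangle_{\mathcal G}.$$

By (12), the left side is $\mathbb E\langle\psi\rangle_{\mathcal G}\,\mathbb E\langle h_j\rangle_{\mathcal G}+o(s)$. Evaluate $\mathbb E\langle h_j\rangle_{\mathcal G}$ by the same formula with $n=1$ and $\psi=1$, and divide by $s2^{-j}x_j$. The diagonal terms cancel in the limit, leaving (6).

Fact 1, continuity and Lemma 2 now give $\Psi_T-\Psi_{T'}\le e_M$ for the limit array. This is a contradiction. ∎

### A.3. Exchanging all blocks

Let $L:\mathcal H\to\mathbb R$ be bounded and 1-Lipschitz. For a set $\mathcal A$ of matrices with a common number of rows, write

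$$\mathcal V(\mathcal A)=\mathbb E\sup_{B\in\mathcal A}L(GB),$$

where $G$ has the matching number of columns. Let $T^n$ denote the set of vertical stacks of $n$ elements of $T$.

**Proposition 2.** *Fix $T,T'$ as in Lemma 2 and let $n=\lfloor K/M\rfloor$. As $K\to\infty$,*

$$\mathcal V(K^{-1/2}T^n)\le\mathcal V\big(K^{-1/2}(T')^n\big)+\frac{\log|T|+e_M+1}{\beta M}+o(1),$$

*uniformly in $L$ and in $\Sigma$ satisfying (3).*

*Proof.* By Lasry–Lions regularization [24], $L$ is uniformly within $\eta$ of a 1-Lipschitz function whose gradient is $O(1/\eta)$-Lipschitz. Since $\eta$ is arbitrary, we may assume that $\nabla L$ is $\Lambda$-Lipschitz for a fixed $\Lambda$. By (3), the map

$$U(f)=\sqrt K\,\Sigma^{1/2}\nabla L(f)$$

is $\Lambda$-Lipschitz and takes values in the unit ball. Fix $s$ from Lemma 3.

For $0\le j\le n$, let the first $j$ blocks range over $T'$ and the others over $T$. Each block $b$ has its own independent feature matrix $X^b$, and a state has predictor $f=K^{-1/2}\sum_bX^bY^b$. Define

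$$\Phi_j=\mathbb E\log\operatorname*{avg}_{\text{states}}\exp\big(\beta KL(f)+H_s(U(f))\big),$$

where the expectation includes $x$.

The systems $j-1$ and $j$ differ only in block $j$. Condition on the features of the other blocks. Let $f$ now denote their contribution, and let $g=K^{-1/2}XY$ be the contribution of block $j$. We make two approximations, each valid for both systems.

*First, replace $H_s(U(f+g))$ by $H_s(U(f))$.* Given $X$ and $x$, the means and covariances of these processes differ by $O(\|X\|/\sqrt K)$, uniformly over states. Gaussian interpolation bounds the change in the expected logarithm by the largest difference of means plus the largest difference of covariances. Since $\mathbb E\|X\|^2\le2M$, the change is $o(1)$.

*Second, average the Taylor remainder.* Write

$$KL(f+g)=KL(f)+\langle Y,Z(f)\rangle+D(f,g),\qquad Z(f)=\sqrt K\,X^T\nabla L(f).$$

If $X=\Sigma^{1/2}\Xi^T$, then $Z(f)=\Xi U(f)$. The law of $XY$ depends only on $Y^TY=Q$. Hence $\bar D(f)=\mathbb E_XD(f,g)$ is the same for every $Y\in T$ and every $Y\in T'$.

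We have $|D|\le\Lambda\|XY\|^2/2$. By (3), the gradient of $D$ with respect to $\Xi$ has norm at most $\Lambda\|XY\|\|Y\|/\sqrt K$. The Poincaré inequality gives $\mathbb E_X(D-\bar D)^2=O(1/K)$.

Condition (3) also shows that every fixed exponential moment of $\|X\|^2$ and of $\langle Y,Z(f)\rangle$ stays bounded as $K\to\infty$. By Hölder's inequality,

$$\mathbb E_X\big|e^{\beta\langle Y,Z(f)\rangle}\big(e^{\beta(D-\bar D)}-1\big)\big|^2\to0$$

uniformly in $f$ and $Y$.

Let $\mathcal G$ be the law of $U(f)$ when the states of the other blocks receive weights proportional to

$$\exp\big(\beta KL(f)+\beta\bar D(f)+H_s(U(f))\big).$$

These weights are independent of $X$. Inequality (5) and Jensen's inequality therefore allow us to replace $D$ by $\bar D$ at cost $o(1)$.

After both approximations, the normalizing factor of $\mathcal G$ cancels between the two systems. By Lemma 3,

$$\Phi_{j-1}-\Phi_j=\mathbb E\big[\Psi_T(\mathcal G)-\Psi_{T'}(\mathcal G)\big]+o(1)\le e_M+1+o(1),$$

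uniformly in $j$. At the endpoints, Jensen's inequality removes $H_s$ at cost $O(s^2)$, so

$$\Phi_0\ge\beta K\,\mathcal V(K^{-1/2}T^n)-n\log|T|-O(s^2),\qquad \Phi_n\le\beta K\,\mathcal V\big(K^{-1/2}(T')^n\big)+O(s^2).$$

Sum over $j$ and divide by $\beta K$. ∎

### A.4. A fixed number of classes

We call $B$ compressed if $B^T$ is $(p,q)$-compressed.

**Proposition 3.** *Fix $J$ and $\eta\in(0,1)$, and assume (3). For $K\ge K_1(p,q,\varepsilon,\eta,J)$, every random compressed $B$ with $\|B\|\le1$ admits unselected features $G'$, with $K'$ columns, and a matrix $B'$ such that*

$$\|B'\|\le1,\qquad\mathbb E\|GB-G'B'\|\le7\eta .$$

*Proof.* Let $\mathcal A$ be the set of compressed matrices in the unit ball. Let $\mathcal B$ be the unit ball of $\mathbb R^{K'\times J}$. We first show that, for every bounded 1-Lipschitz $L$,

$$\mathcal V(\mathcal A)\le\mathcal V(\mathcal B)+7\eta. \tag{13}$$

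*Rounding.* Round each entry of $\sqrt KB$ toward zero to a multiple of $\eta/\sqrt J$. This preserves compression, does not increase the norm, and moves $B$ by at most $\eta$. By (4), it costs at most $2\eta$ in $\mathcal V$.

*Parameters.* Choose $a\ge2$ so that $3/a^2\le\varepsilon/2$ and the binary entropy of $2/a^2$ is at most $\eta^2$. Let $\mathcal Y$ be the finite set of grid rows of norm at most $a$. Choose $\beta$, and then $M\ge\max\{M_*,a^2|\mathcal Y|\}$, so that

$$\frac{2\log|\mathcal Y|+6+J\log(4\beta^2)}\beta\le\eta,\qquad\frac{|\mathcal Y|\log(2M+1)}M\le\eta^2 .$$

*Blocks.* Suppose that $y\in\mathcal Y$ occurs $K_y$ times among the rounded rows. With $n=\lfloor K/M\rfloor$, let $Y^\circ$ contain $\lfloor K_y/n\rfloor$ copies of each $y$. Then

$$M_0\le K/n,\qquad\|Y^\circ\|^2\le K/n,\qquad k_0\le pK/n .$$

By the choice of $t$, the matrix $Y^\circ$ is admissible for large $K$. The number of possible $Y^\circ$ is bounded independently of $K$.

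Outside an exceptional set $I$, the rounded rows are an arrangement of $n$ copies of $Y^\circ$. The set $I$ consists of the rows of norm above $a$ and the leftovers from the division by $n$. Hence

$$|I|\le K/a^2+n|\mathcal Y|\le2K/a^2 .$$

*Covering.* By the standard bounds for type classes, $T^n$ contains a fraction $\pi\ge(2M+1)^{-n|\mathcal Y|}$ of these arrangements. There are at most $|\mathcal Y|^K$ arrangements. Thus $\lceil(1+K\log|\mathcal Y|)/\pi\rceil$ independently permuted copies of $T^n$ cover all of them with positive probability. This is Ahlswede's covering argument [25].

For large $K$, the rounded set is consequently covered by at most $e^{3\eta^2K}$ pieces. Each piece fixes $I$, $Y^\circ$ and a permutation. Its rows outside $I$ range over the permuted $K^{-1/2}T^n$. Its rows in $I$ are constrained only by

$$\|B_I\|^2\le1-n\|Y^\circ\|^2/K .$$

The supremum of $L(GB)$ over a piece is a $K^{-1/2}$-Lipschitz function of $\Gamma$. By Gaussian concentration, $\mathcal V$ of the union exceeds the largest value of a piece by at most $\sqrt6\,\eta$.

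*Exchange.* Fix a piece and condition on $G_I$. Apply Proposition 2 to the bounded 1-Lipschitz function

$$f\mapsto\sup_{B_I}L(f+G_IB_I).$$

Since $\log|T|\le2M\log|\mathcal Y|$, the cost is at most $\eta+o(1)$. The resulting matrices lie in the unit ball and have $|I|+nM'\le K'$ rows. Adding the three costs proves (13).

*Coupling.* Apply Kantorovich duality [26, Theorem 5.10] to the laws of $GB$ and $G'$, with cost

$$c(f,G')=\min_{B'\in\mathcal B}\|f-G'B'\| .$$

The minimal expected cost is attained. It equals the supremum of $\mathbb E\varphi(GB)-\mathbb E\psi(G')$ over bounded continuous functions satisfying $\varphi(f)-\psi(G')\le c(f,G')$.

Given such a pair, put $L(f')=\sup_f[\varphi(f)-\|f-f'\|]$. This function is bounded and 1-Lipschitz. It satisfies $L\ge\varphi$ and $\sup_{B'\in\mathcal B}L(G'B')\le\psi(G')$. By (13), the minimal expected cost is at most $7\eta$. ∎

### A.5. An arbitrary number of classes

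**Proposition 4.** *Proposition 3 holds with $18\eta$ in place of $7\eta$ and with a threshold on $K$ that is independent of $J$.*

*Proof.* Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $B$, padding $B$ with zero columns if necessary. Put $h=\log(3(q+1)/\eta)$. Since $\sum_j\mathbb E\sigma_j^2\le1$ and the harmonic series diverges, there is a deterministic $J_0\ge1$, bounded in terms of $q$ and $\eta$, such that

$$J_0\,\mathbb E\sigma_{J_0+1}^2\le\eta^2/h. \tag{14}$$

Separate the first $J_0$ singular directions:

$$B=\alpha AO^T+B_2 .$$

Here $A$ has $J_0$ columns, $\|A\|\le1$, $O^TO=I$, $\alpha^2+\|B_2\|^2\le1$ and $\|B_2\|_{\rm op}=\sigma_{J_0+1}$.

Label each row of $B$ by one of its $q$ vectors or by $*$. Let $\mathcal E\subset\mathbb R^K$ be the space of vectors that are constant on each of the $q$ label classes. It contains the columns of $A$ and $B_2$. Its dimension is at most $n_0=\lfloor pK\rfloor+q$, and it takes at most $(q+1)^K$ values.

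Round $A$ to a point $\hat A$ of an $\eta$-net in the unit ball of $\mathcal E^{J_0}$. The matrix $\hat A$ is compressed, and $d=(\mathcal E,\hat A)$ has entropy at most $KJ_0h$. Apply Proposition 3 to $\hat A$, and round the resulting head to an $\eta$-net of its unit ball. We obtain $G'=\Sigma^{1/2}\Gamma'$ and a matrix $A'$ of entropy at most $KJ_0h$, with

$$\|A'\|\le1,\qquad\mathbb E\|G\hat A-G'A'\|\le9\eta. \tag{15}$$

Since $p\le\rho$, we have $n_0+J_0\le K'\le K$ for large $K$. Choose a matrix $\Theta$, determined by $d$, with $n_0$ orthonormal columns that are orthogonal to those of $\hat A$ and together with them span a space containing $\mathcal E$. Choose $\Theta'$, determined by $A'$, with $n_0$ orthonormal columns orthogonal to those of $A'$.

Put $V=\Gamma\Theta$ and $\mathcal D=(d,\Gamma\hat A)$. Given $d$, the law of $\Gamma$ has mean relative entropy at most $KJ_0h$ with respect to the Gaussian law. Under that Gaussian law, $\Gamma\hat A$ and $\Gamma\Theta$ are independent. By the chain rule, the law of $V$ given $\mathcal D$ satisfies the same entropy bound.

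Apply Talagrand's inequality [23] conditionally on $\mathcal D$. It gives a standard Gaussian $\Xi$, independent of $\mathcal D$, with

$$\mathbb E\|V-\Xi\|^2\le2KJ_0h .$$

The same argument applies to $V'=\Gamma'\Theta'$ and $\mathcal D'=(A',\Gamma'A')$.

We glue these couplings as follows. Draw $(\mathcal D,\mathcal D')$ from their joint law in (15), and draw one $\Xi$ independently. Then draw $(\Gamma,B)$ from its conditional law given $(\mathcal D,\Xi)$, and $\Gamma'$ from its conditional law given $(\mathcal D',\Xi)$. Both marginal laws and (15) are preserved, and

$$\mathbb E\|V-V'\|^2\le8KJ_0h. \tag{16}$$

Set $B'=\alpha A'O^T+\Theta'\Theta^TB_2$. Its two terms are orthogonal, so $\|B'\|\le1$. Let $\Pi$ project onto the column space of $\hat A$. Then

$$GB-G'B'=\alpha G(A-\hat A)O^T+\alpha(G\hat A-G'A')O^T+G\Pi B_2+\Sigma^{1/2}(V-V')\Theta^TB_2 .$$

The first two terms have expected norms at most $2\eta$ and $9\eta$. The last two have norms at most

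$$\|G\|_{\rm op}\sqrt{J_0}\,\sigma_{J_0+1}\qquad\text{and}\qquad K^{-1/2}\|V-V'\|\,\sigma_{J_0+1}.$$

By (4), (14), (16) and Cauchy–Schwarz, their expectations are at most $\sqrt5\,\eta$ and $\sqrt8\,\eta$. The total is less than $18\eta$. ∎

### A.6. Completion of the proof

Let the spectrum now be arbitrary. By homogeneity, we may assume $\|W\|=1$. With $\ell=\lfloor\varepsilon K/10\rfloor$, define

$$\tilde\lambda_i=\frac1K\quad(i\le2\ell),\qquad\tilde\lambda_i=\frac{\ell\lambda_i}{K\tau_\ell}\quad(i>2\ell),$$

again with $0/0=0$. This spectrum satisfies (3), because $\lambda_i\le\tau_\ell/\ell$ for $i>2\ell$.

Apply Proposition 4 to this spectrum and the same $\Gamma$, with $\varepsilon/2$ in place of $\varepsilon$. Let $E=\Gamma B-\Gamma'B'$, and let $N$ be the quantity in Lemma 1 for the original spectrum. Then

$$N^2=\frac K\ell\sum_i\tilde\lambda_i\|E_i\|^2,\qquad\text{so}\qquad\mathbb EN\le18\eta\sqrt{K/\ell}.$$

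Add $4\ell$ independent features and apply Lemma 1 conditionally on $E$. For large $K$, the total number of features is at most $K'$, and any remaining ones receive zero weight. The combined head satisfies

$$\mathbb E(\|W'\|-1)_+\le\mathbb EN,\qquad\mathbb E\|W\boldsymbol\phi-W'\boldsymbol\phi'\|\le\sqrt{\tau_\ell}\,\mathbb EN .$$

Choose $\eta$ in terms of $\varepsilon$ and $\delta$ so that $\mathbb EN\le\delta^2/2$. Markov's inequality gives (2) with probability at least $1-\delta$. ∎
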